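# Space-filling and accuracy of locally optimal Kullback–Leibler points with the exponential kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler (KL) points represent a density $f$ by $n$ points whose kernel density estimator $f_n$ is closest to $f$ in KL divergence. The criterion is nonconvex. We study all of its local minimizers, in any dimension $d$, for the exponential kernel and a smooth positive target. Our results hold for large $n$ on compact subsets of the interior of the support. If the bandwidth satisfies $h\log n\to0$, every local minimizer obeys $|\nabla f_n-f_n\nabla\log f|\le C_d/(nh^{d+1})$. This is the size of the kink produced by a single point, so the order is sharp. Suppose also that $nh^{d+1}\to\infty$ and that no mass escapes to the boundary or to infinity. Then the points have no large gaps or large clusters at the scale $(nf)^{-1/d}$, and $f_n$ matches a multiple of $f$ at the optimal rate $(nh^d)^{-1-1/d}$. We rule out escape of mass for global minimizers on convex bodies, and for all local minimizers under a confinement condition that covers normal mixtures. Under that condition, a descent algorithm finds points with these properties in polynomially many iterations. We also identify an integration bias of order $h^2$ and show how to remove it.

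**Keywords** Covering radius · Liouville theorem · Local minimizer · Representative points · Space-filling design

**Mathematics Subject Classification** 62K99, 65D32, 35B53

## 1 Introduction

When each run of a simulation is expensive, a distribution $F$ with density $f$ has to be represented by a limited number of points. Random samples use this budget poorly. Consider the banana-shaped density

$$f(s,t)\propto\exp\{-s^2/200-(t-0.03s^2-3)^2/2\}.\tag{1}$$

Even near its mode, $n$ independent draws leave empty balls whose expected count is of order $\log n$. They also put an unbounded number of points in some balls of expected count one. A deterministic method should avoid both defects, and its guarantee should apply to points that can be computed.

Minimum energy designs (Joseph et al. 2015) and support points (Mak and Joseph 2018) are two such methods. Extending a criterion of Jourdan and Franco (2010), Wang and Sun (2024) proposed a third: minimize the KL divergence between the kernel density estimator of the points and $f$. They established consistency of the global minimizers. Their simulations suggested that the points are space-filling, and that the kernel $e^{-|t|}$ works particularly well. This leaves three questions. Are the points space-filling? How accurate are they? Does a local optimum suffice?

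Two lines of earlier work are closest. The first concerns global minimizers. For equal-weight Gaussian mixtures with a fixed bandwidth, Huix et al. (2024) bound the minimal divergence by $C\log n/n$ when the target is itself a mixture of the kernel. For gradient descent they show that the gradient becomes small, which does not bound the divergence. Control at the scale of individual points is known for minimizers of singular pair energies, including Coulomb (Rota Nodari and Serfaty 2015) and hypersingular Riesz energies (Hardin et al. 2017). The KL criterion is not a pair energy, and it stays twice differentiable when points collide.

The second line concerns what optimization can reach. Sloan and Womersley (2009) show that stationary configurations of a polynomial energy are spherical designs, provided their covering radius is already small. Chen et al. (2026) ask why local minima of the maximum mean discrepancy integrate well, and prove superconvergence for stationary points that are assumed consistent. Logarajah et al. (2026) prove that, with enough points, all local minima have small discrepancy for the Gaussian kernel with free weights in dimension one. Boufadène and Vialard (2025) exclude spurious local minima of the Coulomb discrepancy at the level of measures. Regularized entropies also underlie blob methods (Carrillo et al. 2019; Deng et al. 2026), whose theory concerns macroscopic limits. None of these results bounds the gaps in a locally optimal KL configuration.

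This paper answers the three questions asymptotically, for the exponential kernel and smooth positive targets, away from the boundary and the far tails. The main result is a sharp pointwise bound on the score error of every approximately second-order stationary configuration. It needs no assumption on the value of the criterion and no log-concavity. Under a lower bound on the bandwidth and a tightness condition, it yields the optimal covering radius, clusters of bounded size, and the optimal local approximation rate.

The proof magnifies a supposed defect twice, first to the bandwidth and then to the size of the defect. Each limit is excluded by a Liouville theorem (Lemmas 2 and 3), and these two theorems are the main new ingredients. The blow-up scheme follows Gidas and Spruck (1981) and Poláčik et al. (2007). We use scattered zeros of the force as in Sloan and Womersley (2009) and Narcowich et al. (2005). Testing stability by a diffusive perturbation is related to the argument of Boufadène and Vialard (2025).

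Section 2 defines stable KL points and states the main estimates. Section 3 gives an algorithm. Section 4 treats the space-filling property and numerical integration, and Sect. 5 concludes. The proofs are collected in the Appendix.

## 2 Stable Kullback–Leibler points

Let $K(t)=c_de^{-|t|}$ be the exponential probability density on $\mathbb R^d$, let $K_h=h^{-d}K(\cdot/h)$, and set $\nabla K(0)=0$. This is the kernel of Wang and Sun (2024) without their truncation. For $X=(x_1,\dots,x_n)\in\mathcal X^n$, define

$$f_n=\frac1n\sum_{i=1}^nK_h(\cdot-x_i),\qquad D(X)=\int_{\mathcal X}f_n\log\frac{f_n}{f}.\tag{2}$$

The conditions on the target and on $h=h_n$ are as follows.

- (A1) $\mathcal X\subseteq\mathbb R^d$ is closed and convex with nonempty interior $\mathcal X^\circ$, $f$ is a bounded probability density on $\mathcal X$, and $\int_{\mathcal X}|\log f|e^{-|x|}dx<\infty$.
- (A2) $f$ is positive and infinitely differentiable on $\mathcal X^\circ$.
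- (K1) $h\log n\to0$.
- (K2) $nh^{d+1}\to\infty$.

The bandwidth $h\asymp n^{-1/(d+4)}$ recommended by Wang and Sun satisfies (K1) and (K2).

**Definition 1** A configuration $X$ is *stable* if

$$|\nabla D(X)|\le n^{-4},\qquad \nabla^2D(X)\succeq-n^{-4}I,$$

where the derivatives are taken with respect to the points lying in $\mathcal X^\circ$.

These derivatives exist, as shown in the Appendix. Every local minimizer of $D$ is stable. In particular, so are the KL points, which are the global minimizers.

**Theorem 1** *There is a constant $C_d$, depending only on $d$, with the following property. Assume (A1), (A2) and (K1), and let $\Omega\subset\mathcal X^\circ$ be compact. For all large $n$, every stable configuration satisfies*

$$\sup_{\Omega}\,|\nabla f_n-f_n\nabla\log f|\le\frac{C_d}{nh^{d+1}}.\tag{3}$$

Along a line through any $x_i$, the gradient $\nabla f_n$ jumps by at least $2c_d/(nh^{d+1})$. Hence no configuration with a point in the interior of $\Omega$ can improve the order in (3). For independent samples, the standard deviation of $\nabla f_n(x)$ is larger by a factor of order $(nh^d)^{1/2}$.

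The Hessian condition is needed. On $\mathbb R^d$, putting all $n$ points at a minimum of $K_h*(-\log f)$ gives $\nabla D=0$ and violates (3).

Theorem 1 determines the shape of $f_n$ but not its mass, which is controlled by the following property.

**Definition 2** A sequence of configurations is *tight* if, for every $\varepsilon>0$, some compact subset of $\mathcal X^\circ$ contains at least $(1-\varepsilon)n$ of the points for all large $n$.

On the whole space we use a confinement condition on $V=-\log f$.

- (A3) $\mathcal X=\mathbb R^d$, and the derivatives of $V$ of order at most three grow at most polynomially. There are $a>0$ and a Lipschitz vector field $b$ such that, for all small $h$, both $V(x)$ and $b(x)\cdot\nabla(K_h*V)(x)$ are at least $a|x|-1/a$.

**Proposition 1** *Assume (A1), (A2), (K1) and (K2).*

(a) *If $\mathcal X$ is compact, every sequence of global minimizers is tight.*

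(b) *Under (A3), every sequence of stable configurations is tight. Condition (A3) holds for (1) and for every finite mixture of nondegenerate normal densities.*

**Theorem 2** *Assume (A1), (A2), (K1) and (K2), and let $\Omega\subset\mathcal X^\circ$ be compact with nonempty interior. For every tight sequence of stable configurations there are numbers $\lambda_n\to1$ such that*

$$\sup_\Omega|f_n-\lambda_nf|=O\big((nh^d)^{-1-1/d}\big).$$

*Conversely, there is $c>0$ such that, for large $n$, every configuration of $n$ points and every $\lambda\ge1/2$ satisfy $\int_\Omega|f_n-\lambda f|\ge c\,(nh^d)^{-1-1/d}$.*

For tight stable sequences, the KL divergence between the normalized restrictions of $f_n$ and $f$ to $\Omega$ therefore has exact order $(nh^d)^{-2-2/d}$. The upper bound follows from the $\chi^2$ divergence and the lower bound from Pinsker's inequality.

## 3 Generating stable Kullback–Leibler points

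Stability can be reached by a standard combination of gradient and negative-curvature steps; see Nesterov and Polyak (2006) for a more efficient second-order method. On $\mathbb R^d$ these steps do not involve the normalizing constant of $f$.

**Algorithm 1** Generating $n$ stable KL points

**Require:** a step length $t$ and any $n$ starting points in the unit ball

1. If $|\nabla D(X)|>n^{-4}$, set $X\leftarrow X-t\nabla D/|\nabla D|$ and go to step 1.
2. If $\nabla^2D(X)$ has an eigenvalue below $-n^{-4}$, take a corresponding unit eigenvector $v$ with $v\cdot\nabla D\le0$, set $X\leftarrow X+tv$, and go to step 1.
3. Return $X$.

**Theorem 3** *Assume (A1)–(A3), (K1) and (K2). If $q$ is large enough, depending only on $f$, then for large $n$ Algorithm 1 with $t=n^{-q}$ stops within $n^{2q+5}$ iterations. Its outputs form a tight sequence of stable configurations.*

The theorem assumes exact evaluation of $\nabla D$ and $\nabla^2D$. The exponent is not optimized.

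## 4 Applications

### 4.1 Space-filling property

**Theorem 4** *Assume (A1), (A2), (K1) and (K2). For every tight sequence of stable configurations and every compact $\Omega\subset\mathcal X^\circ$, there are $\varepsilon_n\to0$ such that, for large $n$, every ball $B\subset\Omega$ satisfies*

$$\big|\#\{i:x_i\in B\}-nF(B)\big|\le\varepsilon_n\,nF(B)+C_d\big\{1+(nF(B))^{1-1/d}\big\}.\tag{4}$$

*In particular, for a constant $C_d'$ depending only on $d$ and for large $n$:*

(i) *every ball $B\subset\Omega$ with $nF(B)\ge C_d'$ contains a point;*

(ii) *every ball $B\subset\Omega$ with $nF(B)\le1$ contains at most $C_d'$ points.*

Thus the covering radius near $x$ has the optimal order $(nf(x))^{-1/d}$, and both defects of random sampling described in Sect. 1 are absent. This scale is much finer than the bandwidth: at the recommended $h$, a ball of radius $h$ holds of order $n^{4/(d+4)}$ points.

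### 4.2 Numerical integration

The criterion matches the smoothed empirical measure to $f$, so the points themselves follow a deconvolution of $f$. To cancel this effect, one can replace $f$ in (2) by $K_h*f$, with $f$ extended by zero. We call this the *smoothed criterion*. Proposition 1 remains true for it in case (a) and for normal mixtures.

**Theorem 5** *Assume (A1), (A2), (K1) and (K2). Let $g\in C_c^\infty(\mathcal X^\circ)$ satisfy $\int gf=0$, and put $\kappa_n=h^{-1}(nh^d)^{-2-1/d}$.*

(a) *Every tight stable sequence for (2) satisfies*

$$\frac1n\sum_ig(x_i)=-\frac{d+1}2h^2\int f\Delta g+o(h^2)+O(\kappa_n).$$

(b) *Every tight stable sequence for the smoothed criterion satisfies $\frac1n\sum_ig(x_i)=O(\kappa_n)$.*

At the recommended bandwidth, the error in (a) has exact order $n^{-2/(d+4)}$ whenever $\int f\Delta g\ne0$. This is asymptotically slower than Monte Carlo in every dimension.

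With $h=(\log n)^{-2}$, part (b) gives $O(n^{-2-1/d}(\log n)^{4d+4})$. For arbitrary $g,w\in C_c^\infty(\mathcal X^\circ)$ with $\int wf>0$, the ratio $\sum g(x_i)/\sum w(x_i)$ then estimates $\int gf/\int wf$ at this rate. To see this, apply (b) to $g$ minus a suitable multiple of $w$.

## 5 Conclusion

For the exponential kernel and smooth positive targets, local optimality and tightness make KL points space-filling in the interior, for the bandwidths in (K1) and (K2). Under (A3), every local minimizer has the same local order of accuracy as the best configuration.

Several questions remain. The constant $C_d$ comes from compactness and is not explicit. Theorem 4 bounds the size of clusters but gives no minimum distance between points. Tightness on a compact support is proved only for global minimizers. Finally, the results do not cover the greedy algorithm of Wang and Sun, whose output need not be stable.

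## Appendix A: Proofs

### A.1 Two Liouville theorems

The kernel has Fourier transform $(1+|\xi|^2)^{-(d+1)/2}$. Hence

$$A\zeta=K*(1-\Delta)^{d+1}\zeta$$

satisfies $K*A\zeta=\zeta$ and $\int A\zeta=\int\zeta$. We also have $|\nabla K|\le K$ and

$$|\nabla^jK(y)|\le C(1+|y|^{1-j})e^{-|y|}\le C|y|^{1-j}e^{-0.9|y|},\qquad j\ge1.\tag{5}$$

An *$r$-bump at $z$* is a smooth function $\zeta$ supported in $B(z,r)$ with $|\nabla^j\zeta|\le r^{-j}$ for $0\le j\le2d+2$. For $R\ge20$, put $\chi(y)=\exp(-\sqrt{1+|y|^2}/R)$. Then $|\nabla\chi|\le\chi/R$ and $|\nabla^j\chi|\le C_j\chi/R$ for $j\ge1$.

**Lemma 1** (a) *If $\zeta$ is an $r$-bump at $z$ with $r\le1$, then*

$$|A\zeta(y)|\le Cr^d(r+|y-z|)^{-2d-1}e^{-0.9|y-z|}.$$

(b) *There is $\theta=\theta(d)\in(0,1/2)$ with the following property. Say that a set $S$ fills $B(z,r)$ if it meets $B(w,\theta r)$ for every $w\in B(z,r)$. In that case $\sup_{B(z,2r)}|P|\le C\sup_{S\cap B(z,2r)}|P|$ for all polynomials $P$ of degree at most $d+1$.*

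***Proof*** (a) If $|y-z|\ge2r$, put all derivatives on $K$ and use (5). Otherwise write $(1-\Delta)^{d+1}\zeta$ as $\zeta$ plus the divergence of a field supported in $B(z,r)$ and bounded by $Cr^{-2d-1}$. Then use that $K$ and $\nabla K$ are bounded.

(b) Equivalence of norms gives $\sup_{B(z,2r)}(|P|+r|\nabla P|)\le C_0\sup_{B(z,r)}|P|$. Take $\theta<1/(2C_0)$. □

**Lemma 2** *There is $\eta=\eta(d)\in(0,1/8]$ with the following property. Let $\mu$ be a nonzero positive measure with $\rho=K*\mu\le e^{\eta|y|}$, and let $\psi=K*\log\rho$. If $\nabla\psi=0$ and $\Delta\psi\ge0$ on $\operatorname{supp}\mu$, then $\mu$ is a multiple of Lebesgue measure.*

***Proof*** Take $\eta=1/(2R)$, with $R$ chosen below. Put $s=\nabla\log\rho$, so that $|s|\le1$ and $J=\int\chi\rho|s|^2<\infty$. Since $\mu(B(y,1))\le C\rho(y)$, Fubini's theorem and the hypotheses give

$$0\le\int(\chi\Delta\psi+\nabla\chi\cdot\nabla\psi)\,d\mu=\int s(x)\cdot\int\nabla_y[\chi(y)K(y-x)]\,d\mu(y)\,dx.$$

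Let $g_x(y)=(\chi(y)-\chi(x))K(y-x)$. Because $\int\nabla_yK(y-x)\,d\mu(y)=-\rho(x)s(x)$, this reads

$$J\le\int s(x)\cdot\Big(\int\nabla g_x\,d\mu\Big)dx.\tag{6}$$

Subtract from $K$ a smooth cutoff equal to $K(0)$ near the origin. Decompose the remainder dyadically near the origin, and decompose everything else at unit scale. After multiplication by $\chi(y)-\chi(x)$, this gives

$$g_x=\frac{\chi(x)}R\sum_k\beta_k\zeta_{k,x},$$

where $\zeta_{k,x}$ is an $r_k$-bump at $x+z_k$. The terms are of two kinds:

- $z_k=0$, the radii $r_k\le1$ are distinct dyadic numbers, and $\beta_k=Cr_k^2$;
- $r_k=1$, the $z_k$ run through a fixed lattice, and $\beta_k=Ce^{-0.9|z_k|}$.

The series of gradients converges uniformly, with an exponentially decaying majorant. For each bump, $\int\nabla\zeta\,d\mu=-\int(A\zeta)\rho s$. Lemma 1(a) therefore gives

$$\Big|\int\nabla g_x\,d\mu\Big|\le\frac{\chi(x)}R\int Q(y-x)\rho(y)|s(y)|\,dy,$$

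where $Q$ does not depend on $x$ or $R$, and

$$\int Q(z)e^{0.6|z|}dz\le C\sum_k\beta_kr_k^{-1}e^{0.6|z_k|}<\infty.$$

The Lipschitz bounds on $\log\rho$ and $\log\chi$ give $\chi(x)\rho(y)\le e^{0.6|x-y|}\sqrt{(\chi\rho)(x)(\chi\rho)(y)}$. By Young's inequality, (6) yields $J\le CJ/R$ with $C=C(d)$. Fix $R>C$. Then $\rho$ is constant, and $\int\zeta\,d\mu=\int\rho A\zeta=\rho\int\zeta$ for all test functions $\zeta$. □

**Lemma 3** *Let $E$ be a bounded $C^1$ gradient field on $\mathbb R^d$, and let $\nu$ be a positive measure with*

$$\nu-1=-(-\Delta)^d\operatorname{div}E\tag{7}$$

*as distributions. If $E=0$ and $\operatorname{div}E\ge0$ on $S=\operatorname{supp}\nu$, then $E=0$ and $\nu$ is Lebesgue measure.*

***Proof*** Constants may depend on $E$ but not on $R$. For an $r$-bump, (7) gives $|\int\zeta\,d\nu-\int\zeta|\le Cr^{-d-1}$. So $\nu$ is uniformly bounded on unit balls, and $S$ fills every ball of some radius $r_0$.

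Finite measures belong to $H^{-d}$, and $(-\Delta)^{d+1}E=\nabla\nu$. By interior elliptic regularity, $E$ is bounded in $H^{d+1}$ uniformly over unit balls. Put $G=|\nabla^{d+1}E|$ and $J=\int\chi G^2<\infty$.

Suppose that $S$ fills $B(z,r)$, and let $B=B(z,2r)$. Then

$$r^{d/2}\sup_B|E|+\sum_{j\le d}r^j\|\nabla^jE\|_{L^2(B)}\le Cr^{d+1}\|G\|_{L^2(B)}.\tag{8}$$

Indeed, the Poincaré and Sobolev inequalities give (8) for $E-P$, with $P$ a polynomial of degree at most $d$. Since $E=0$ on $S$, Lemma 1(b) gives the same bound for $P$. Summing the squares of (8) with $r=r_0$ yields

$$\sum_{j\le d}\int\chi|\nabla^jE|^2\le CJ.\tag{9}$$

The key step is a bound that is linear in $E$:

$$\int\chi|E|\le CJ.\tag{10}$$

For $z\notin S$, repeated halving gives $r\le r_0$ such that $S$ fills $B(z,r)$ but not $B(z,r/2)$. Then $B=B(z,2r)$ contains a ball of radius $\theta r/2$ that misses $S$. Test (7) with a nonnegative bump in that ball and integrate by parts $d$ times. This gives $r^d\le Cr^{-d/2}\|G\|_{L^2(B)}$. Together with (8),

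$$\int_B|E|\le Cr^{3d/2+1}\|G\|_{L^2(B)}\le Cr_0\int_BG^2.$$

By the Besicovitch theorem, a subfamily of these balls covers $S^c$ with bounded overlap. The weight $\chi$ varies by a bounded factor on each ball, and $E=0$ on $S$. This proves (10).

Now let $w=-\operatorname{div}E$ and test (7) with $\chi w$. This is justified by approximation, since $H^d_{\rm loc}$ embeds in the continuous functions. As $w\le0$ on $S$,

$$\int\nabla^d(\chi w):\nabla^dw=\int\chi w\,d\nu-\int\chi w\le-\int\nabla\chi\cdot E\le\frac{CJ}R.$$

By (9), the left side is $\int\chi|\nabla^dw|^2+O(J/R)$. Any gradient field $Z$ satisfies

$$(\operatorname{div}Z)^2-|\nabla Z|^2=\operatorname{div}\big(Z\operatorname{div}Z-(Z\cdot\nabla)Z\big).$$

Apply this to the derivatives of $E$ of order $d$ and use (9) again. We get $\int\chi|\nabla^dw|^2=J+O(J/R)$. Hence $J\le CJ/R$, so $G=0$ on taking $R$ large. Then $E=0$ by (8). □

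### A.2 The stability conditions

We treat both criteria together, writing $p$ for $f$ or $K_h*f$. In both cases $p\le\sup f$, and $p\to f$ with all derivatives, locally uniformly in $\mathcal X^\circ$. Also $\int_{\mathcal X}|\log p|e^{-|x|}dx\le C/h$, because $K_h*f\ge ce^{-(|x|+C)/h}$. A quantity is *negligible* if it is $O(e^{-c/h})$. By (K1), it is then smaller than every power of $1/n$.

Fix a compact $\Omega\subset\mathcal X^\circ$ whose closed $2r_1$-neighbourhood lies in $\mathcal X^\circ$. Let $\bar V$ be $-\log p$ times a fixed function in $C_c^\infty(\mathcal X^\circ)$ equal to one on that neighbourhood. Let $y_i=x_i/h$, and let $\mu$ be the counting measure of the $y_i$, with multiplicity. Define

$$\rho=K*\mu=nh^df_n(h\,\cdot),\quad W=\bar V(h\,\cdot),\quad u=\log\rho+W,\quad\phi=K*u.$$

Note that $\rho\le c_dn$ and $|\nabla\log\rho|\le1$.

**Lemma 4** *The function $H=\int\rho u$ of $(y_1,\dots,y_n)$ is $C^2$, with $\nabla_{y_i}H=\nabla\phi(y_i)$ and*

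$$\nabla^2H[v,v]=\sum_iv_i^{\top}\nabla^2\phi(y_i)v_i+\int\frac{(\sum_iv_i\cdot\nabla K(y-y_i))^2}{\rho(y)}dy.$$

*The Hessian of $\int\rho\log\rho$ is bounded and Lipschitz, with constants depending only on $d$.*

***Proof*** Convolve $K$ with a nonnegative, compactly supported mollifier. The result satisfies $|\nabla K|\le K$ and $\|\nabla^2K\|_1\le C$, uniformly in the mollifier, and the formulas follow by differentiation. With primes denoting derivatives in the direction $v$, the third derivative of $\int\rho\log\rho$ is

$$\int\big(\rho'''\log\rho+3\rho'\rho''/\rho-\rho'^3/\rho^2\big).$$

Integrate the first term by parts once. For the others use $|\rho'|\le|v|\rho$ and $\int\rho'^2/\rho\le|v|^2$. The total is at most $C|v|^3$ in absolute value. Likewise the second derivative is at most $C|v|^2$ in absolute value. Now remove the mollifier. □

Up to a constant, $nD-H$ is an integral over points $x$ at distance at least $2r_1$ from $\Omega$. Let $\mathcal I$ be the set of indices with $\operatorname{dist}(x_i,\Omega)<r_1$. For such $x$ and $i$, the kernel $K_h(x-x_i)$ is smooth, and

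$$K_h(x-x_i)\le nf_n(x),\qquad|\log f_n(x)|\le C|x-x_i|/h.$$

So the first and second derivatives of $nD-H$ in the variables indexed by $\mathcal I$ are negligible.

Take $v_i=a_ie_k$ in Lemma 4 and sum over the coordinate vectors $e_k$. With $\varepsilon=C_\Omega h$, every stable configuration satisfies

$$|\nabla^jW|\le\varepsilon\quad(1\le j\le2d+2),\qquad|\nabla\phi(y_i)|\le\varepsilon n^{-3}\quad(i\in\mathcal I),\tag{11}$$

$$\sum_{i\in\mathcal I}a_i^2\Delta\phi(y_i)+\int\frac{|\sum_{i\in\mathcal I}a_i\nabla K(y-y_i)|^2}{\rho(y)}dy\ge-\varepsilon n^{-3}\quad\text{if }\sum_{i\in\mathcal I}a_i^2=1.\tag{12}$$

### A.3 The blow-up argument

Call any sequence of data $(y_1,\dots,y_n,W,\mathcal I)$ *admissible* if it satisfies (11) and (12) with $n\to\infty$ and $\varepsilon\to0$. A sequence of locations $z$ is *interior* if $\min_{i\notin\mathcal I}|y_i-z|/\log n\to\infty$. Moving $z$ by $O(\log n)$ preserves this property. By (K1), every sequence in $\Omega/h$ is interior.

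Lemmas 5–7 concern arbitrary admissible sequences. Their conclusions become uniform in $z$ when they are applied to a worst choice of $z$.

**Lemma 5** *Let $z$ be interior with $N=\rho(z)\to\infty$. Then*

(a) *$\rho(y)\le Ne^{\eta|y-z|}$ for all $y$, when $n$ is large;*

(b) *$\nabla\log\rho(z+\cdot)\to0$ locally uniformly.*

***Proof*** We first show that (a) implies (b). Translate $z$ to $0$. By (a), $\mu(B(y,1))/N\le Ce^{\eta|y|}$. Along a subsequence, $\mu/N$ converges vaguely to a measure $\mu_\infty$, and $\rho/N\to\rho_\infty=K*\mu_\infty$ locally uniformly, with $\rho_\infty(0)=1$.

The bounded fields $\nabla u$ converge weak-* to $\nabla\log\rho_\infty$. Since $K,\nabla K\in L^1$, it follows that $\nabla\phi\to\nabla\psi$ and $\Delta\phi\to\Delta\psi$ locally uniformly, where $\psi=K*\log\rho_\infty$.

We have $K(y-y_i)/\rho(y)\le c_d/\rho(y_i)$. So (12) with a single index gives $\Delta\phi(y_i)\ge-c_d/\rho(y_i)-o(1)$, and this lower bound tends to zero for bounded $y_i$. Together with (11), this shows that $\mu_\infty$ satisfies the hypotheses of Lemma 2. It is therefore Lebesgue measure. The function $\nabla K$ is bounded, decays exponentially, and is continuous off the origin. Hence $\nabla K*\mu/N\to0$ locally uniformly, which gives (b).

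To prove (a), let $w$ maximize $\rho(y)e^{-\eta|y-z|}$. Since $\rho\le c_dn$, we have $|w-z|=O(\log n)$. Thus $w$ is interior, $\rho(w)\to\infty$, and (a) holds at $w$. So (b) holds at $w$. If $w\ne z$, then $\rho(y)\le\rho(w)e^{-\eta|y-w|}$ on the segment from $w$ to $z$, which contradicts (b). Hence $w=z$ for large $n$. □

**Lemma 6** *Let $z$ be interior and $N=\rho(z)$. Suppose that $\delta\to0$, that $\liminf N\delta^d>0$, and that*

$$|\nabla u(y)|\le M\delta^de^{|y-z|/2}\quad\text{for all }y.\tag{13}$$

*Then the following hold for large $n$, with $C=C(d,M)$.*

(a) *Every $r$-bump $\zeta$ at $z$ with $r\le1$ satisfies $|N^{-1}\int\zeta\,d\mu-\int\zeta|\le C(\delta^d+\varepsilon r^d)$.*

(b) *$|\nabla\phi(z)|\le C\delta^{2d+1}$.*

(c) *If $N\delta^d\to\infty$, then $|\nabla u(z)|=o(\delta^d)$.*

***Proof*** The hypotheses persist when $z$ is moved a distance at most $T$, with $M$ replaced by $Me^{T/2}$. Translate $z$ to $0$.

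*Proof of (a).* Put $\tilde u=u-u(0)$ and $\sigma=e^{W(0)-W}$, so that $\rho/N=\sigma e^{\tilde u}$. For $0\le\lambda\le1$, Lemma 5(a) shows that $\sigma e^{\lambda\tilde u}=\sigma^{1-\lambda}(\rho/N)^\lambda$ lies between $e^{-|y|}$ and $e^{|y|/8}$. Since $\rho/N-\sigma=\tilde u\int_0^1\sigma e^{\lambda\tilde u}d\lambda$, condition (13) gives

$$|\rho/N-\sigma|\le M\delta^d|y|e^{5|y|/8},\qquad|\rho/N-\sigma-\tilde u|\le M\delta^d|y|^2e^{5|y|/8}.\tag{14}$$

Now $N^{-1}\int\zeta\,d\mu=\int(A\zeta)\rho/N$. By (11), $\int(A\zeta)\sigma=\int\zeta A\sigma=\int\zeta+O(\varepsilon r^d)$. By Lemma 1(a) and (14), the remaining term is at most $C\delta^d\int r^d(r+|y|)^{-2d}dy\le C\delta^d$.

*Proof of (b).* Rescale by setting $t_i=y_i/\delta$ and

$$k(t)=\delta^{-1}K(\delta t),\qquad s_n(t)=\delta^{-d}\nabla u(\delta t),\qquad E_n(t)=\delta^{-2d-1}\nabla\phi(\delta t).$$

Then $E_n=k*s_n$, and

$$|s_n(t)|\le Me^{\delta|t|/2},\qquad|\nabla^jk(t)|\le C|t|^{1-j}e^{-0.9\delta|t|}\quad(j\ge1).\tag{15}$$

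Apply (a) at centres in the unit ball. It gives $L=L(d,M)$ such that, for each fixed $r\ge L$, the $t_i$ fill $B(0,r)$ when $n$ is large.

Split $s_n$ at $|t|=4r$ and consider the two contributions to $E_n$ on $B(0,2r)$. The inner one has bounded, equicontinuous gradients, because $\nabla k\to-c_dt/|t|$ in $L^1_{\rm loc}$. The outer one has bounded derivatives of order $d+2$, by (15). Thus $E_n$ is a polynomial of degree at most $d+1$ plus a remainder that is precompact in $C^1$ and bounded by $C(d,M,r)$.

Since $\delta^d\ge c/n$, (11) gives $E_n(t_i)\to0$ uniformly over the $t_i$ in this ball. Lemma 1(b) then bounds the polynomial. Taking $r=L$ proves (b).

The argument also shows that, along a subsequence, $E_n\to E$ in $C^1_{\rm loc}$. The limit is a gradient field. It is bounded, by (b) applied at the centres $\delta t$.

*Proof of (c).* Let $m=1/(N\delta^d)\to0$, and let $\nu_n$ be $m$ times the counting measure of the $t_i$. Part (a) and Lemma 5(a) give

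$$\nu_n(B(0,r))\le Cr^de^{\delta r/8},\qquad r\ge1.\tag{16}$$

Pass to a subsequence along which $\nu_n\to\nu$ vaguely. We check the hypotheses of Lemma 3.

For $\xi\in C_c^\infty$, put $\zeta=\xi(\cdot/\delta)$. The second bound in (14) and Lemma 1(a) give

$$\int\xi\,d\nu_n=\int\xi+\delta^{-d}\int(A\zeta)\tilde u+O(\varepsilon+\delta|\log\delta|).$$

Here $\int(A\zeta)\tilde u=\int(\phi-u(0))(1-\Delta)^{d+1}\zeta$. Expand the power and multiply by $\delta^{-d}$. The term without derivatives is $O(\delta^d)$ by (13). For $j\ge1$, the term containing $(-\Delta)^j$ equals

$$\binom{d+1}j\delta^{2(d+1-j)}\int\nabla(-\Delta)^{j-1}\xi\cdot E_n.$$

Only $j=d+1$ survives in the limit, so (7) holds.

Let $t_*\in\operatorname{supp}\nu$. By (11), $E(t_*)=0$. Fix $\tau\in(0,1)$. As $m\to0$, the number of indices with $t_i\in B(t_*,\tau)$ tends to infinity. Among $\binom{2d}d+1$ of them, choose $a_i$ with $\sum a_i^2=1$ and $\sum a_iP(t_i)=0$ for all polynomials $P$ of degree at most $d$. Taylor's formula and (15) give

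$$\Big|\sum a_i\nabla k(t-t_i)\Big|\le C(1+|t-t_*|)^{-d-1}e^{-0.9\delta|t-t_*|}.$$

Divide (12) by $\delta^{2d}$ and use $\rho(y)\ge Ne^{-|y|}$. This gives $\sum a_i^2\operatorname{div}E_n(t_i)\ge-Cm-o(1)$. Letting $n\to\infty$ and then $\tau\to0$ shows that $\operatorname{div}E(t_*)\ge0$. By Lemma 3, $E=0$ and $\nu$ is Lebesgue measure.

It remains to deduce that $s_n(0)\to0$. Choose $\xi\in C_c^\infty(B(0,1))$ with $\int\xi P=P(0)$ whenever $\deg P\le d$, and set $\xi_\tau=\tau^{-d}\xi(\cdot/\tau)$. The identity $\int\zeta\nabla u=\int(A\zeta)\nabla\phi$ and Lemma 1(a) give

$$\Big|\int\xi_\tau s_n\Big|\le C_\tau\int(1+|t|)^{-2d-1}e^{-0.9\delta|t|}|E_n(t)|\,dt.$$

For fixed $T$, part (b) at shifted centres bounds $E_n$ on $|t|\le T/\delta$. That region contributes $o(1)$, by dominated convergence. Elsewhere (13) gives $|E_n|\le C\delta^{-d-1}e^{\delta|t|/2}$, which contributes at most $C_\tau T^{-d-1}$. Hence $\int\xi_\tau s_n\to0$.

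On $|t|\le1$, the identity $\nabla\rho/N=e^{\tilde u}(\sigma\nabla u+\nabla\sigma)$ gives

$$\nabla k*\nu_n(t)=s_n(t)+\delta^{-d}\nabla\sigma(\delta t)+o(1)$$

uniformly. The middle term on the right is a polynomial of degree at most $d$, up to $o(1)$. Therefore

$$s_n(0)-\int\xi_\tau s_n=\int\Big[\nabla k(-t)-\int\xi_\tau(w)\nabla k(w-t)\,dw\Big]d\nu_n(t)+o(1).$$

By Taylor's formula and (15), the bracket is bounded by $C(1+|t|/\tau)^{-d-1}e^{-0.9\delta|t|}$. Using (16) and the convergence of $\nu_n$, we obtain $\limsup|s_n(0)|\le C\tau^d$. Let $\tau\to0$. The argument applies to every subsequence, so (c) follows. □

**Lemma 7** *There is $C_d$ such that $\limsup\rho(z)|\nabla u(z)|<C_d$ for every admissible sequence and every interior $z$. If also $N=\rho(z)\to\infty$, then (13) holds for large $n$ with $\delta=N^{-1/d}$ and $M=M(d)$.*

***Proof*** Suppose first that $N=\rho(z)\to\infty$. We claim that, for large $n$,

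$$\rho(y)\ge Ne^{-|y-z|/8}\quad\text{when }|y-z|\le2\log N.\tag{17}$$

At points $y$ of this ball with $\rho(y)\ge N^{1/2}$, this is Lemma 5(a) centred at $y$, and it forces $\rho(y)\ge N^{3/4}$. By continuity, $\rho$ never falls to $N^{1/2}$ in the ball. This proves (17).

If the first assertion fails, a diagonal choice gives one admissible sequence and an interior $z$ at which $\Theta=\rho|\nabla u|$ tends to infinity. Move $z$ to a point that maximizes $\Theta(y)e^{-|y-z|/8}$ up to a factor of two. As $\Theta\le2c_dn$, the move is $O(\log n)$. We still have $\Theta(z)\to\infty$, and now

$$\Theta(y)\le2\Theta(z)e^{|y-z|/8}\quad\text{for all }y.\tag{18}$$

Put $N=\rho(z)$ and $\delta^d=|\nabla u(z)|$. Then $N\delta^d\to\infty$ and $N\to\infty$, so $\delta\to0$ by Lemma 5(b). For $|y-z|\le2\log N$, (17) and (18) give (13) with $M=2$. For other $y$, (13) follows from $|\nabla u|\le2$ and $\delta^de^{|y-z|/2}\ge N\delta^d\ge1$. Lemma 6(c) now contradicts the definition of $\delta$.

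The second assertion follows from the same two cases, with $\Theta\le C_d$ in place of (18). □

### A.4 Proofs of the main results

***Proof of Theorem 1*** For $x=hz\in\Omega$, we have $\rho(z)|\nabla u(z)|=nh^{d+1}|\nabla f_n-f_n\nabla\log p|(x)$. Apply Lemma 7. □

***Proof of Proposition 1*** (a) Draw $n$ independent uniform points from a fixed closed ball in $\mathcal X^\circ$. Then $\mathbb E\int f_n^2\le C+C/(nh^d)$. Also $\mathbb Ef_n$ is bounded, and it is negligible outside a neighbourhood of the ball. Hence $\min D\le C$.

As $p$ is bounded, the minimizers satisfy $\int_{\mathcal X}f_n\log^+f_n\le C$. So their densities $f_n$ are uniformly integrable on $\mathcal X$. By convexity, each $K_h(\cdot-x_i)$ has mass at least $c>0$ in $\mathcal X\cap B(x_i,h)$. The fraction of points within distance $t$ of $\partial\mathcal X$ is thus at most $c^{-1}$ times the $f_n$-mass of the boundary strip of width $t+h$. This is uniformly small when $t$ and $h$ are small.

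(b) With $V=-\log p$, the gradient formula reads

$$n\nabla_{x_i}D=\nabla(K_h*V)(x_i)+\int K_h(x-x_i)\nabla\log f_n(x)\,dx.$$

Take the scalar product with $b(x_i)/n$ and sum. Since $|\nabla\log f_n|\le1/h$, replacing $b(x_i)$ by $b(x)$ in the integrals costs $O(1)$. They then sum to $-\int f_n\operatorname{div}b=O(1)$. Hence

$$\frac an\sum|x_i|\le C+Cn^{-4}\sum(1+|x_i|).$$

The first moments are bounded, which gives tightness.

For (1), put $w=t-0.03s^2-3$ and $b=(s,2t-6)$. Then $b\cdot\nabla V=s^2/100+2w^2$. Convolution with $K_h$ changes this by $O(h^2)(s^2+|w|)$. Since $s^2+w^2\ge c|(s,t)|-C$, (A3) follows.

For a normal mixture, the growth conditions on $-\log f$ are immediate. For either choice of $p$, the components $e^{-V_j}$ of $p$ are log-concave and satisfy $|x|-C\le V_j(x)\le C(1+|x|^2)$, uniformly in small $h$. Convexity gives $x\cdot\nabla V_j(x+y)\ge V_j(x+y)-V_j(y)$. At each point, $\nabla V$ is a convex combination of the $\nabla V_j$. Averaging over $y$ against $K_h$ gives $x\cdot\nabla(K_h*V)(x)\ge|x|-C$, so $b(x)=x$ works. □

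Below, $A_h=K_h*(1-h^2\Delta)^{d+1}$ denotes $A$ in the original units.

***Proof of Theorem 2*** By Theorem 1 and (K2), $\nabla(f_n/p)\to0$ locally uniformly in the connected set $\mathcal X^\circ$. So $f_n/p$ differs from a constant by $o(1)$, locally uniformly. The constant has upper limit at most one because $\int f_n\le1$, and lower limit at least one by tightness. Hence $f_n\to f$ locally uniformly.

For the upper bound, enlarge $\Omega$ to a convex compact set containing the original set in its interior. Put $\delta=(nh^d)^{-1/d}$. On $\Omega/h$ we have $\rho\asymp\delta^{-d}$, so Lemmas 7 and 6(b) give $|\nabla u|\le C\delta^d$ and $|\nabla\phi|\le C\delta^{2d+1}$ there. The oscillation of $\phi$ on $\Omega/h$ is thus $O(\kappa_n)$, and $\kappa_n=o(\delta^{d+1})$ by (K2).

Let $hz$ lie in the original set, and let $\zeta$ be a standard mollifier of radius $\delta$ at $z$. Then $u(z)=\int\zeta u+O(\delta^{d+1})$. By Lemma 1(a), up to a negligible tail,

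$$\Big|\int\zeta u-\phi(z)\Big|=\Big|\int(A\zeta)(\phi-\phi(z))\Big|\le C\delta^{2d+1}\int(\delta+|y|)^{-2d}dy\le C\delta^{d+1}.$$

Fix $z_0\in\Omega/h$, and set $U(x)=u(x/h)-\phi(z_0)$ and $\lambda_n=e^{\phi(z_0)}/(nh^d)$. On the original set we have shown that

$$f_n=\lambda_np\,e^U,\qquad U=O(\delta^{d+1}),\qquad K_h*U=O(\kappa_n).\tag{19}$$

Since $f_n/p\to1$, also $\lambda_n\to1$.

The lower bound uses the empty-cell argument of Bakhvalov (1959). Divide a fixed cube in the interior of $\Omega$ into between $2n$ and $Cn$ equal subcubes. At least half of them have no point in their interior. Let $\zeta$ be the sum of identical nonnegative bumps, one in each such subcube, with $\int\zeta\ge c$.

Then $\int(A_h\zeta)f_n=0$. Lemma 1(a) shows that $|A_h\zeta|\le C\delta^{-d-1}$, and that $A_h\zeta$ is negligible outside $\Omega$. If $\bar f\in C_c^\infty$ agrees with $f$ on $\Omega$, then $\int(A_h\zeta)\bar f=\int\zeta A_h\bar f\ge c$ for large $n$. Therefore

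$$c\lambda\le C\delta^{-d-1}\int_\Omega|f_n-\lambda f|+o(1)(1+\lambda),$$

which proves the claim. □

***Proof of Theorem 3*** We have $D\ge0$, and $D\le C\log n$ at the start. The inequalities $f_n\ge K_h(\cdot-x_i)/n$ give $\int f_n\log f_n\ge-\log n-C$. By (A3), all configurations in the initial sublevel set therefore satisfy $|x_i|\le Cn\log n$.

By Lemma 4, (A3) and $h^{-1}\le n$, there is $q_0$ such that $\nabla^2D$ and its Lipschitz constant are at most $n^{q_0}$ within unit distance of that set. Take $q\ge q_0+4$. By Taylor's formula, step 1 lowers $D$ by at least $tn^{-4}/2$, and step 2 lowers it by at least $t^2n^{-4}/3$. So there are $O(n^{2q+4}\log n)$ iterations. The outputs are stable by construction and tight by Proposition 1(b). □

***Proof of Theorem 4*** We work in a slightly larger compact set, on which $f_n/f\to1$ uniformly.

If $d=1$, the empirical measure is $f_n-h^2f_n''$. An interval $B$ whose endpoints avoid the $x_i$ therefore contains $n\int_Bf_n-nh^2[f_n']_{\partial B}$ points. By Theorem 1, $nh^2f_n'$ differs by at most $C_d$ from $nh^2f_n(\log f)'$. The derivative of the latter is $O(nhf_n)$. This proves (4), and other intervals follow by approximation.

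Let $d\ge2$. By Lemmas 7 and 6(a), uniformly over $r$-bumps with $r\le h$,

$$\Big|\sum_i\zeta(x_i)-n\int\zeta f\Big|\le C_d+o(1)\,nr^d.\tag{20}$$

Let $B=B(x,R)$ and $\ell=(nf(x))^{-1/d}=o(h)$. Take a Whitney partition of unity of $B$. Its members are bounded multiples of bumps, with radii at most $h$ and comparable to the smaller of $h$ and the distance to $\partial B$.

Discard the members of radius below $\ell$. The remaining sum is at most $\mathbf 1_B$, and it equals one on $B$ except within distance $C_d\ell$ of $\partial B$. The same construction on $B(x,R+C_d\ell)$ gives a majorant of $\mathbf 1_B$.

Each sum has at most $C_d\{(1+R/\ell)^{d-1}+(R/h)^d\}$ members, and their radii satisfy $\sum r^d\le C_d(R+\ell)^d$. Since $nh^d\to\infty$, the errors in (20) add up to at most

$$C_d(1+R/\ell)^{d-1}+o(1)\,nR^d.$$

If $R\le h$, then $f$ is asymptotically constant near $B$. So $nF(B)\asymp(R/\ell)^d$, and the boundary layers have expected count at most $C_d(1+R/\ell)^{d-1}$, with constants depending only on $d$. If $R>h$, all boundary terms are $O(\ell/h)\,nF(B)$. Both cases give (4), and (i) and (ii) follow. □

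***Proof of Theorem 5*** Put $G=A_hg$, so that $\frac1n\sum g(x_i)=\int Gf_n$. All derivatives of $G$ are bounded uniformly in $n$, and $G$ is negligible away from $\operatorname{supp}g$. Taylor expansion gives

$$G=g-\tfrac{d+1}2h^2\Delta g+O(h^4)\quad\text{in }L^1.$$

Let $\omega\in C_c^\infty(\mathcal X^\circ)$ equal one near $\operatorname{supp}g$, and use (19) on a neighbourhood of $\operatorname{supp}\omega$. Since $\delta^{2d+2}\le\kappa_n$,

$$\int Gf_n=\lambda_n\int Gp+\lambda_n\int\omega Gp\,U+O(\kappa_n).$$

The second integral on the right equals $\int A_h(\omega Gp)\,(K_h*U)$. Its first factor is bounded in $L^1$ and decays exponentially at scale $h$ away from $\operatorname{supp}\omega$. Its second factor is $O(\kappa_n)$ near that support and is bounded by $C(1+|x|)/h$ everywhere. So this integral is $O(\kappa_n)$.

For $p=f$, we have $\int Gp=-\frac{d+1}2h^2\int f\Delta g+O(h^4)$. For $p=K_h*f$, we have $\int Gp=\int gf=0$. □

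## References

Bakhvalov NS (1959) On the approximate calculation of multiple integrals. English translation: J Complex 31:502–516 (2015)

Boufadène S, Vialard FX (2025) On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800

Carrillo JA, Craig K, Patacchini FS (2019) A blob method for diffusion. Calc Var Partial Differ Equ 58:53

Chen Z, Karvonen T, Kanagawa H, Briol FX, Oates CJ (2026) Stationary MMD points. arXiv:2505.20754

Deng Y, Gangbo W, Wang L (2026) Convergence of implicit particle methods for Wasserstein gradient flows. arXiv:2611.32784

Gidas B, Spruck J (1981) A priori bounds for positive solutions of nonlinear elliptic equations. Commun Partial Differ Equ 6:883–901

Hardin DP, Saff EB, Vlasiuk OV (2017) Generating point configurations via hypersingular Riesz energy with an external field. SIAM J Math Anal 49:646–673

Huix T, Korba A, Durmus A, Moulines E (2024) Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012

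Joseph VR, Dasgupta T, Tuo R, Wu CFJ (2015) Sequential exploration of complex surfaces using minimum energy designs. Technometrics 57:64–74

Jourdan A, Franco J (2010) Optimal Latin hypercube designs for the Kullback–Leibler criterion. AStA Adv Stat Anal 94:341–351

Logarajah TJ, Knoblauch J, Sharrock L (2026) On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861

Mak S, Joseph VR (2018) Support points. Ann Stat 46:2562–2592

Narcowich FJ, Ward JD, Wendland H (2005) Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Math Comput 74:743–763

Nesterov Y, Polyak BT (2006) Cubic regularization of Newton method and its global performance. Math Program 108:177–205

Poláčik P, Quittner P, Souplet P (2007) Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Math J 139:555–579

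Rota Nodari S, Serfaty S (2015) Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. Int Math Res Not 2015:3035–3093

Sloan IH, Womersley RS (2009) A variational characterisation of spherical designs. J Approx Theory 159:308–318

Wang S, Sun F (2024) Deterministic sampling based on Kullback–Leibler divergence and its applications. Stat Pap 65:1411–1436
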